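# Protected interaction: which players have a protector?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conversation between recursive players, a protector of a player $g$ is a third player who learns back anyone who learns $g$. Injective players are known to have protectors. We ask which players do, and how many simultaneous conjectures a protector needs. For players with finite fibres, the worst case is exactly the number of different fibre sizes. Having a protector is $\Sigma^0_5$-complete, already for players that are at most two-to-one. We then turn to finite-state players. Such a player either has a protector or cannot be protected with any number of conjectures. A game played on copies of the player separates the two cases, and deciding between them is EXPTIME-complete.

*Keywords:* Inductive inference, Interactive learning, Secrecy, Population games

## 1. Introduction and motivation

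In Gold's model of inductive inference [7], a machine reads the values of a recursive function and tries to settle on a program for it. In the behaviourally correct version [5], the programs may keep changing, provided that almost all are right. Montagna and Osherson [10] and Case and Kötzing [4] let the object of study answer back. In the model of [4], two players hear each other's conjectures, and each looks for a program for the sequence that the other emits.

Skapinakis [13] extended this model to several players and found a role that needs at least three of them. A *protector* of $g$ is a player who learns back whoever learns $g$. Theorem 3.4 of [13] provides a protector for every injective $g$: he takes the learner's program for the outputs of $g$, inverts $g$, and reads off the learner's future. A remark after that theorem suggests that some number $k$ of simultaneous conjectures will do when $g$ is finite-to-one.

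We ask which players have a protector. A slight failure of injectivity can make protection impossible, and yet some players that discard almost everything they hear can be protected. The reason for the latter is that $g$ also hears the protector, who can make the outputs of $g$ depend on what the learner has said. A learner who predicts those outputs then gives himself away.

Sample results: every exactly $d$-to-one player has a protector, but some player that is at most two-to-one has none (Theorems 3.1 and 3.3); for some finite-to-one player no number of conjectures suffices (Theorem 3.4); having a protector is $\Sigma^0_5$-complete (Theorem 3.5); for finite-state players, extra conjectures never help and protection is decidable (Theorems 4.3 and 4.8).

The closest work to Section 3 is by Case, Kaufmann, Kinber and Kummer [3]. They determine the best probability of learning a function when one is given a tree of bounded width containing it. The case of fibre sizes $1,\dots,k$ in Theorems 3.1 and 3.3 is an interactive counterpart of their work. Beros [1] proved $\Sigma^0_5$-completeness for a different problem, the learnability of families of languages. Our diagonal arguments count refuted conjectures, as is usual for teams and probabilistic learners [14,11]. Section 4 draws on the population games of Bertrand et al. [2] and on the elimination of candidates in zero-error list decoding [6].

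## 2. Background

We refer to [12,15] for computability and follow the notation of [13]. Fix an acceptable numbering $\phi_e$ and call $e$ a *code* of $\phi_e$. Recursive functions are total. Tuples are encoded by recursive bijections $\langle\cdots\rangle$, and $(u)_i$ is the $i$th component of $u$. An *array* is a finite sequence of numbers beginning with $0$, and a *history* is a pair of arrays of equal length. We write $p[m]$ for the first $m$ entries of $p$.

There are three recursive players: the *learner* $h$, the *ward* $g$ and a would-be protector $f$. Their conversation $X(h,g,f)=(p,q,r)$ is given by $p(0)=q(0)=r(0)=0$ and, for $m\ge1$,

$$p(m)=h(q[m],r[m]),\qquad q(m)=g(p[m],r[m]),\qquad r(m)=f(p[m],q[m]).$$

A message is a pair of conjectures, one for each of the other players. Thus $h$ *learns* $g$ (in the sense of XBc) if $(p(m))_1$ is a code of $q$ for almost all $m$. Likewise, $f$ *learns* $h$ if $(r(m))_1$ is a code of $p$ for almost all $m$. Nothing will be required of the second components.

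Once $g$ is fixed, the third player can compute $q[m]$ from $p[m]$, so we write $r(m)=f(p[m])$. Every recursive $p$ with $p(0)=0$ is the behaviour of a learner who looks only at the stage number. We may therefore specify a learner by giving $p$.

**Definition 2.1.** Let $k\geq 1$. A *$k$-protector* of $g$ is a player $f$ together with a recursive map $L$ from arrays to lists of $k$ codes, such that:

- $L(\sigma)$ begins with $(f(\sigma))_1$;
- whenever the learner learns $g$, the list $L(p[m])$ contains a code of $p$ for almost all $m$.

The *protection number* $\operatorname{prot}(g)$ is the least $k$ for which $g$ has a $k$-protector, or $\infty$ if there is none.

A $1$-protector is a protector in the sense of [13]. The further conjectures may be announced or kept private. Our diagonal arguments never use the first condition, so they apply however the lists are communicated.

### 2.1. Tools

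We use the s-m-n theorem freely. We also use the positional determinacy of games on finite graphs in which one player must see a given kind of move infinitely often [8]. The other results we need are the following.

**Theorem 2.2** *(KRT [12]). For every partial recursive $F$ there is $e$ such that $\phi_e(x)=F(e,x)$ for all $x$.*

**Theorem 2.3** *([15]). For every $\Sigma^0_3$ predicate $P$ there are uniformly r.e. sets $V_n$ such that $P(n)$ holds iff $V_n$ is cofinite.*

A *population game* is played on a complete nondeterministic finite automaton with a target state. Initially, $N$ tokens lie on the initial state. In each round, Controller names a letter and his opponent moves every token along a transition carrying that letter. Controller wins if at some time all tokens are on the target.

**Theorem 2.4** *([2, Theorems 2.5 and 4.5]). Deciding whether Controller wins for every $N$ is EXPTIME-complete. For $n$ states and $\ell$ letters, the problem reduces to a parity game of size $\ell\cdot2^{\mathrm{poly}(n)}$ with $\mathrm{poly}(n)$ priorities, and so can be solved in time $(2\ell)^{\mathrm{poly}(n)}$.*

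## 3. Players with finite fibres

A *fibre* of $g$ is a nonempty set consisting of all histories on which $g$ takes some given value.

### 3.1. Protection succeeds

A protector can enumerate a fibre, but he may not know when the enumeration is complete. We show that one conjecture for each possible size is enough. Passing to the largest size that occurs infinitely often is a device of Meyer, reported in [9].

**Theorem 3.1.** *If the fibres of $g$ are finite and have at most $k$ different sizes, then $\operatorname{prot}(g)\le k$.*

**Proof.** After hearing $\sigma=p[m]$, the protector lists Algorithm 3.1 for each of the sizes $d$, with $e=(p(m-1))_1$.

> **Algorithm 3.1:** Predicting the learner from fibres of size $d$.
>
> **Input** $x$.
> 1. In parallel for all $n\ge m$, compute $\phi_e(n)$ and look for $d$ histories on which $g$ takes this value. If they are found, let $F_n$ be the set of their first components.
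> 2. Wait for a finite set $I$ of such $n$, with $\max I>x$, for which the following holds: there are arrays $\rho\supseteq\sigma$ of length $\max I$ with $\rho[n]\in F_n$ for all $n\in I$, and they all agree at $x$.
> 3. **Return** their common value at $x$.

Suppose that the learner learns $g$. Let $d$ be the largest size that the fibre of $q(n)$ has for infinitely many $n$, and call $n$ *full* if the size is $d$. For large $m$, the code $e$ is correct and no fibre of $q(n)$ with $n\ge m$ is larger than $d$. Then $F_n$ is found exactly for the full $n\ge m$. It does not depend on $m$, and it contains $p[n]$. Hence any value returned is $p(x)$.

Let $E$ be the set of functions $u$ such that $u[n]\in F_n$ for almost all full $n$. Since $|F_n|\le d$, we have $|E|\le d$. So, for large $m$, the only member of $E$ extending $p[m]$ is $p$.

Suppose that for such an $m$ the algorithm diverges on $x$. Then, for every large full $n$, some $\rho\supseteq p[m]$ of length $n$ meets the constraints of all full levels in $[m,n]$ and has $\rho(x)\ne p(x)$. The sets $F_n$ are finite, so König's lemma gives a member of $E$ that extends $p[m]$ and differs from $p$. This is a contradiction. □

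### 3.2. Protection fails

The remaining results of this section use one construction. Its data are integers $0=d_0<d_1<d_2<\cdots$ and an effective list of *attacks*. Attack number $\alpha$ has parameters $(c,k,V)$. Here $V$ is an r.e. set, with part $V^t$ enumerated by stage $t$, and $\phi_c(\sigma)$ is read as the pair $\langle f(\sigma),L(\sigma)\rangle$ of a would-be $k$-protector. Let $e_\alpha$ be a code, found effectively, of the function

$$q_\alpha(0)=0,\qquad q_\alpha(1)=1,\qquad q_\alpha(m)=2\langle\alpha,m\rangle\quad(m\ge2).$$

We define $g$ in stages, giving values to finitely many histories at each stage. At stage $t$, if the $t$th history has no value, it and $d_1-1$ other valueless histories receive a new odd value. The first history is $((0),(0))$, and it receives $1$. Each of the first $t$ attacks then performs one step.

Attack $\alpha$ grows a tree $T_\alpha$ of arrays with root $(0)$. Its *tip* is the node created most recently. The *history of* a node $\sigma$ is $(\sigma,\tau)$, where $\tau(0)=0$ and $\tau(j)=f(\sigma[j])$ for $0<j<|\sigma|$.

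To *create a child* of $\sigma$, the attack waits for $\phi_c(\sigma)$ to converge. It then appends to $\sigma$ a message $\langle e_\alpha,j\rangle$, chosen so that the history of the new node has no value yet. If this is the $i$th node of length $m$ in $T_\alpha$, then its history and $d_i-d_{i-1}-1$ other valueless histories receive the value $q_\alpha(m)$. That fibre now has size $d_i$.

An array $\sigma$ *refutes* a code $e$ if $\phi_e(x)\!\downarrow\,\ne\sigma(x)$ for some $x<|\sigma|$. The attack consists in calling Refute$(k+1)$.

> **Algorithm 3.2:** Refute$(j)$.
>
> If $j=0$, let $\rho$ be the tip, create a child of $\rho$ and **return** $(\rho,\emptyset)$. Otherwise:
> 1. Call Refute$(j-1)$. Record its result $(\rho,J)$ together with the present length $\ell$ of the tip.
> 2. Let $t$ be the current stage and $\sigma$ the tip. Look for a record $(\rho,J,\ell)$ of this call, a position $i\in\{1,\dots,k\}\setminus J$ and $x\notin V^t$ with $\ell\le x<|\sigma|$, such that the $i$th code of $L(\rho)$ halts on $x$ within $t$ steps. If there are none, go to 1.
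> 3. At the same stage, *branch at $x$*: create a child of $\sigma[x]$ whose last entry differs from the value just computed.
> 4. Create children of the tip until it has length $|\sigma|$, and **return** $(\rho,J\cup\{i\})$.

Step 3 involves no waiting, because $\phi_c(\sigma[x])$ has already converged.

**Lemma 3.2.** *Every attack has the following properties.*

*(a) $T_\alpha$ has at most $k+1$ nodes of each length.*

*(b) If $p$ is an infinite path of $T_\alpha$, then each $p[m]$ is a prefix of the tip from its creation on. In particular, there is at most one infinite path.*

*(c) If $V$ is coinfinite, then $\phi_c$ does not describe a $k$-protector of $g$.*

**Proof.** By induction on $j$, a call of Refute$(j)$ only creates proper extensions of the tip at which it starts, and the tip is a longest node when the call starts or returns. Moreover, if the call returns $(\rho,J)$, then $\rho$ lies between the starting and the final tip, $|J|=j$, and the final tip refutes the codes of $L(\rho)$ in the positions $J$. Consequently, Refute$(k+1)$ never reaches step 3.

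(a) Successive subcalls create nodes in disjoint ranges of lengths, and steps 3 and 4 add at most one node of each length. So Refute$(j)$ creates at most $j+1$ nodes of each length and, if $j>0$, at most $j$ before step 3. Apply this with $j=k+1$.

(b) Every new node is a child of a prefix of the tip and becomes the tip. A node that ceases to be a prefix of the tip thus gets no further descendants.

(c) We may assume that $\phi_c$ is total. Among the calls that never return, take one with the least $j$. Then $j>0$, all its subcalls return, and its search always fails. The tips at which its subcalls return form a chain, whose union $p$ is recursive. In the conversation of $p$ with $g$ and $f$ we have $q=q_\alpha$, so the learner learns $g$.

Let $(\rho,J,\ell)$ be one of the infinitely many records of this call. The codes of $L(\rho)$ in the positions $J$ are refuted by a prefix of $p$. The others diverge on every $x\ge\ell$ outside $V$, since otherwise the search would eventually succeed. Hence $L(\rho)$ contains no code of $p$, for infinitely many prefixes $\rho$ of $p$. □

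It follows that Theorem 3.1 is optimal for every choice of sizes.

**Theorem 3.3.** *For every finite nonempty set $D$ of positive integers, there is a player with fibre sizes in $D$ and protection number $|D|$.*

**Proof.** Write $D=\{d_1<\dots<d_{k+1}\}$. Use the attacks $(c,k,\emptyset)$ for all $c$, or no attacks if $k=0$. By Lemma 3.2(a), only $d_1,\dots,d_{k+1}$ are needed and all fibre sizes lie in $D$. Lemma 3.2(c) and Theorem 3.1 give the two bounds. □

For the rest of the section, take $d_i=i$. An odd value then has a single preimage. A history of length at least $2$ has an even value exactly when it is the history of a node. As each $T_\alpha$ is closed under prefixes, every conversation with $g$ satisfies one of the following:

(i) $q(m)$ is odd for almost all $m$;

(ii) for some attack $\alpha$, with parameters $(c,k,V)$, we have $q=q_\alpha$, the function $p$ is the infinite path of $T_\alpha$, and $r(m)=(\phi_c(p[m]))_1$ for $m\ge1$.

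The next result shows that the remark in [13] needs a bound on the fibres. Protection can fail even when, in the long run, the ward loses no information at all.

**Theorem 3.4.** *There is a player with finite fibres and infinite protection number whose behaviour $q$ always determines $p$ and $r$.*

**Proof.** Use the attacks $(c,k,\emptyset)$ for all $c$ and all $k\ge1$. The first two claims follow from Lemma 3.2(a) and (c). In case (i), almost every $q(m)$ determines $(p[m],r[m])$. In case (ii), $q$ determines $\alpha$, which determines $p$ and $r$ by Lemma 3.2(b). □

### 3.3. Recognising protected players

For arbitrary players, no criterion for protection is arithmetically simpler than the definition.

**Theorem 3.5.** *For every $k\ge1$, the set of codes of players with protection number at most $k$ is $\Sigma^0_5$-complete. Hardness holds for players whose fibres have at most $k+1$ elements.*

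**Proof.** Totality and the two learning conditions are $\Sigma^0_3$. Definition 2.1 puts the quantifiers "there is a protector such that, for all learners" before a Boolean combination of $\Sigma^0_3$ conditions. The set is therefore $\Sigma^0_5$.

Let $B=\{n:\exists c\,\forall b\;P(n,c,b)\}$, with $P$ in $\Sigma^0_3$. Apply Theorem 2.3 to $\bigvee_{i\le c}P(n,i,b_i)$, where $b=\langle b_0,\dots,b_c\rangle$. This gives uniformly r.e. sets $V_{n,c,b}$ such that:

- if $n\in B$, there is $c_0$ such that $V_{n,c,b}$ is cofinite for all $c\ge c_0$ and all $b$;
- if $n\notin B$, then for every $c$ some $V_{n,c,b}$ is coinfinite.

Build $g_n$, uniformly in $n$, from the attacks $(c,k,V_{n,c,b})$ for all $c$ and $b$. By Lemma 3.2, its fibres have at most $k+1$ elements, and $\operatorname{prot}(g_n)>k$ if $n\notin B$.

Suppose that $n\in B$. We describe a $1$-protector. His first message $r(1)$ differs from every defined value $(\phi_c((0)))_1$ with $c<c_0$. At a stage $m\ge2$ he computes $q(m)=g_n(p[m],r[m])$.

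If $q(m)$ is odd, he conjectures the following program, where $e=(p(m-1))_1$. On input $x$, find a history $(\sigma,\tau)$ with value $\phi_e(m+x+1)$ and return $\sigma(x)$. In case (i), if the learner learns $g_n$, almost all these conjectures are correct.

If $q(m)=q_\alpha(m)$, let $V$ be the set of attack $\alpha$. His program returns $p(x)$ from a table when $x<m$. Otherwise it waits for a stage $t$ at the end of which $[m,x]\subseteq V^t$ and the tip of $T_\alpha$ extends $p[m]$ and is longer than $x$. It then returns the entry of the tip at $x$.

In case (ii), the choice of $r(1)$ ensures that $V$ is cofinite. For large $m$ we have $[m,\infty)\subseteq V$, and the wait ends by Lemma 3.2(b). After that, the attack cannot branch in $[m,x]$, by step 2. Nor can it branch below $m$, by Lemma 3.2(b). So the first $x+1$ entries of the tip never change again, and the value returned is $p(x)$. □

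## 4. Finite-state players

### 4.1. The players

We now consider wards with finite memory. Such a ward notices only a label of each message, but may repeat the message verbatim.

A *labelling* is a recursive map $\lambda$ from $\mathbb N$ to a finite set $\Sigma$ such that, for all $e\in\mathbb N$ and $a\in\Sigma$, infinitely many messages $\langle e,j\rangle$ have label $a$. An example is $\lambda(\langle e,j\rangle)=j\bmod d$. We write $\mu(e,a,i)$ for the $i$th such message, counting from $0$. Both $e$ and $i$ can be computed from $\mu(e,a,i)$.

**Definition 4.1.** A *finite-state player* has a labelling, a finite set $S$ of states with an initial state, a finite set $Y$ of *remarks*, and maps $\delta:S\times\Sigma^2\to S$ and $\gamma:S\times\Sigma^2\to Y$. Each remark is designated as *quoting* the learner, the protector, both or neither.

The player outputs $q(1)=0$ and enters round $1$ in the initial state. Suppose that in round $m\ge1$ he is in state $s$, and let $a=\lambda(p(m))$ and $b=\lambda(r(m))$. He moves to $\delta(s,a,b)$ and outputs

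$$q(m+1)=\langle y,u,v\rangle,\qquad y=\gamma(s,a,b).$$

Here $u=p(m)$ if $y$ quotes the learner and $v=r(m)$ if $y$ quotes the protector. An unquoted component is $0$.

The *observation* $\operatorname{obs}(s,a,b)$ is $(y,a)$ if $y$ quotes the learner, and $y$ otherwise. It can be read from $q(m+1)$. An observation, or its round, is a *relay* if the protector is quoted, an *echo* if only the learner is quoted, and *silent* if nobody is. Note that an echo determines the learner's label.

The learner can hide something in each silent round. To keep it hidden, he must make the ward say the same things in several possible conversations, while the protector tries to drive these conversations apart. The following game describes this contest.

Let $A\subseteq S$. A label $b$ is *safe* at $s$ if $\delta(s,a,b)\in A$ for all $a$, and $A$ is *closed* if each of its states has a safe label. For closed $A$, the game $\Gamma(A)$ is played on *crowds* $(s_1,\dots,s_N)\in A^N$, with $N\geq 1$. A round goes as follows.

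1. Guard chooses a safe label $b_i$ for each $s_i$.
2. Spy chooses labels $a_i$ such that all $\operatorname{obs}(s_i,a_i,b_i)$ are equal and are not relays. He loses if he cannot.
3. Each $s_i$ is replaced with $\delta(s_i,a_i,b_i)$.

Spy wins an infinite play iff it has infinitely many silent rounds. The order of the entries is irrelevant. If Guard wins from a crowd, he wins from any larger crowd containing it, by giving arbitrary safe labels to the other entries.

**Definition 4.2.** A set $A$ is *secure* if it is closed and, for each $s\in A$, Guard wins $\Gamma(A)$ from some crowd of the form $(s,\dots,s)$.

**Theorem 4.3.** *A finite-state player has protection number $1$ if his initial state lies in a secure set, and $\infty$ otherwise.*

The two halves are Propositions 4.5 and 4.7 below.

For example, take a player with one state who never quotes. Guard does best by playing all labels at once. So there is a protector iff every remark can be forbidden, that is, iff for each $y$ there is $b$ with $\gamma(a,b)\ne y$ for all $a$. With $\Sigma=Y=\mathbb Z_3$, the player $\gamma(a,b)=a+b$ cannot be protected. The player who says $b+1$ if $a=0$, and $b+2$ otherwise, can. For this second player, any two labels of the protector allow a common remark, so the protector cannot send even one bit through him with certainty.

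### 4.2. Speaking through the ward

Guard sees the whole crowd, whereas a protector takes part in only one conversation. Our first task is to remove this difference.

Fix a secure set $A$. A *plan* is a recursive rule which, given a starting state in $A$ and the learner's labels since the start, chooses a label that is safe at the current state. A plan, a starting state and a finite sequence of learner's labels determine a *run*, which produces a word of observations. A plan *excludes* a word $w$ from $s$ if none of its runs from $s$ produces $w$. This is decidable.

**Lemma 4.4.** *There are $K\ge1$ and a finite set $\Pi$ of plans with the following property. For every word $w$ with no relays and at least $K$ silent observations, some plan in $\Pi$ excludes $w$ from every state of $A$.*

**Proof.** Fix $N$ such that Guard wins from $(s,\dots,s)\in A^N$ for all $s\in A$. Call a crowd in $A^N$ *$K$-bounded* if Guard can ensure that fewer than $K$ silent rounds occur. No crowd is $0$-bounded. Each $(s,\dots,s)$ is $(|A|^N+1)$-bounded: against a positional winning strategy, two silent rounds cannot end in the same crowd, or Spy could repeat the cycle between them forever.

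Call a set of plans *saturated* if, for any of its members $\pi_s$ $(s\in A)$, it contains the plan that follows $\pi_s$ when started in $s$. Every finite set of plans lies in a finite saturated one. We construct finite, nonempty, saturated sets $\Pi_K$ such that:

$(*)$ if $C$ is $K$-bounded and $w$ has no relays and at least $K$ silent observations, then some plan in $\Pi_K$ excludes $w$ from some entry of $C$.

The lemma follows by taking $K=|A|^N+1$, applying $(*)$ to each $(s,\dots,s)$ and using saturation.

For $K=0$, any single plan will do. Suppose that $\Pi_K$ is given. For each $(K+1)$-bounded crowd, fix the first move of a strategy witnessing this. After that move, every legal echo reply leads to a $(K+1)$-bounded crowd, and every legal silent reply leads to a $K$-bounded one.

For a $(K+1)$-bounded $C=(s_1,\dots,s_N)$, an index $i\le N$ and $\pi\in\Pi_K$, define a plan $[C,i,\pi]$. From states other than $s_i$ it follows $\pi$. From $s_i$ it maintains an imaginary crowd, initially $C$, whose $i$th entry is the real state. It plays the $i$th label of the move fixed for that crowd, and then hears a label $a$. If $(a,\dots,a)$ is a legal echo reply, it updates the crowd accordingly. Otherwise it switches to $\pi$, started afresh at the new real state. Let $\Pi_{K+1}$ be a finite saturated set containing $\Pi_K$ and all these plans.

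To check $(*)$, let $C$ be $(K+1)$-bounded and write $w=w'ow''$, where $o$ is the first silent observation. By saturation, choose $\pi\in\Pi_K$ that excludes $w''$ from every state from which some member of $\Pi_K$ does. Suppose that, for each $i$, some run of $[C,i,\pi]$ from $s_i$ produces $w$.

In each round of $w'$, the $N$ runs produce the same echo, and so hear the same label. By induction on the rounds, they all maintain the same imaginary crowd, namely the tuple of their real states. In the next round, the $N$ labels they hear form a legal silent reply. The states reached therefore form a $K$-bounded crowd $C'$. Every run now switches to $\pi$ and produces $w''$. By the choice of $\pi$, no member of $\Pi_K$ excludes $w''$ from an entry of $C'$. This contradicts $(*)$ for $K$. □

With these plans the protector can, as in [6], make the ward eliminate one wrong candidate at a time. Several candidates may survive forever, but the protector's knowledge of the past eventually separates the true one from the rest.

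**Proposition 4.5.** *If the initial state lies in a secure set, the player has a protector.*

**Proof.** Take $K$ and $\Pi$ from Lemma 4.4. List $\Pi$ as $\pi_1,\dots,\pi_M$ with $M\ge2$, repeating a plan if necessary. Encode an array $\sigma$ of length $m$ by the binary string

$$z(\sigma)=0^{\sigma(0)}1\cdots0^{\sigma(m-1)}1,$$

and let $z(p)=\bigcup_m z(p[m])$.

The rounds are divided into *blocks*. A block ends at its first relay or its $K$th silent round, whichever comes first. During a block there are $M$ pairwise incomparable binary strings, the *candidates*, listed lexicographically. One of them, the *true* candidate, is a prefix of $z(p)$. Initially they are $1,01,\dots,0^{M-2}1,0^{M-1}$, and the true one is $1$, since $p(0)=0$.

If the $i$th candidate is true, the protector follows $\pi_i$ throughout the block, starting from the current state. When the plan chooses the label $b$, he sends $\mu(c,b,i)$, where $c$ is the conjecture described below. The state thus stays in $A$. At the end of the block, one candidate is deleted:

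- after a relay, the quoted message reveals $i$, and the first candidate other than the $i$th is deleted;
- otherwise, the first candidate whose plan excludes the block's observations from all states of $A$ is deleted. One exists by Lemma 4.4, and it is not the true one.

The first shortest remaining candidate $w$ is then replaced with $w0$ and $w1$.

The true candidate grows by at most one bit per block. In round $m$ it therefore has length at most $m\le|z(p[m])|$, so the protector knows which one it is. Also, *the successive lists of candidates can be computed from $q$ alone*. Let $Z_t$ be the set of infinite binary sequences extending a candidate of block $t$.

The conjecture at stage $m$ is Algorithm 4.1, with $\sigma=p[m]$ and $e=(p(m-1))_1$.

> **Algorithm 4.1:** Predicting the learner through the ward.
>
> **Input** $x$.
> 1. If $x<m$, **return** $\sigma(x)$.
> 2. If $\phi_e(x+1)$ quotes the learner, **return** the quoted message.
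> 3. Compute the lists of candidates, using $\phi_e$ for $q$. Look for $t$ and an array $\rho$ of length $x+1$ such that every member of $Z_t$ extending $z(\sigma)$ also extends $z(\rho)$. **Return** $\rho(x)$.

Suppose that the learner learns the ward, and that $m$ is so large that $\phi_e=q$. Any value returned is correct, because $z(p)\in Z_t$ for all $t$. It remains to prove termination for large $m$.

If some block never ends, almost all rounds are echoes, and steps 1 and 2 suffice. Otherwise, a shortest candidate is split infinitely often. No string is split twice, so the minimum length of a candidate tends to infinity. The decreasing compact sets $Z_t$ therefore have at most $M$ common members. For large $m$, the only one extending $z(p[m])$ is $z(p)$. By compactness, the search in step 3 then succeeds for some $t$, with $\rho=p[x+1]$. □

### 4.3. Hiding in a crowd

Fix a closed set $A$. A nonempty $T\subseteq A$ is *strong* if Spy wins $\Gamma(A)$ from every crowd with entries in $T$. A crowd is strong if its set of entries is. The next lemma lets Spy handle a crowd that keeps growing.

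**Lemma 4.6.** *From a strong crowd, Spy can ensure that a silent round occurs and that the first one ends in a strong crowd.*

**Proof.** Let $C$ be strong and of size $n$. There are finitely many crowds of size $n$, so we can choose $N$ such that Guard wins from the $N$-fold repetition of each one that is not strong.

Spy follows a winning strategy for the $N|\Sigma|$-fold repetition of $C$, pretending that Guard treats all copies of an entry alike. In an echo round all of Spy's labels are equal, so the copies remain alike. Eventually the strategy prescribes a silent reply, which leads to a crowd that is still winning for Spy. For each entry, this reply gives some label to at least $N$ of its copies, and Spy plays that label in the real game. He wins from the $N$-fold repetition of the resulting crowd, which is therefore strong. □

**Proposition 4.7.** *If a finite-state player has a $k$-protector for some $k$, then his initial state lies in a secure set.*

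**Proof.** Let $(f,L)$ be a $k$-protector. With $f$ fixed, an array $\sigma$ of length $m$ determines the ward's outputs $q[m+1]$ and his state at the start of round $m$. Let $A$ be the set of states obtained in this way. It contains the initial state. It is closed, because the label of $f(\sigma)$ is safe at the state of $\sigma$.

Suppose that $A$ is not secure. By determinacy, some array $\sigma_\varepsilon$ has a state $s$ such that $\{s\}$ is strong. Given a number $e$, we construct arrays $\sigma_w$ for all binary strings $w$. For each $n$, the $2^n$ arrays with $|w|=n$ will have the same length, yield the same outputs of the ward, and have states that form a strong crowd.

To pass from $n$ to $n+1$, play $\Gamma(A)$ from this crowd, extending the arrays as the play proceeds. Guard's moves are the labels of the replies of $f$ to the current arrays. Spy plays as in Lemma 4.6. His strategy can be found effectively by solving a finite reachability game, since the family of strong sets is a fixed finite object.

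In an echo round with label $a$, append $\mu(e,a,0)$ to every array. In the first silent round, if Spy gives the label $a$ to the array indexed by $w$, append $\mu(e,a,0)$ to obtain $\sigma_{w0}$ and $\mu(e,a,1)$ to obtain $\sigma_{w1}$. In each round the ward's output is the same for all arrays. The new crowd consists of two copies of a strong crowd, so it is strong.

The common outputs form a recursive function, uniformly in $e$. By KRT, choose $e$ to be a code of that function. For every recursive binary sequence $z$, the learner with behaviour $p_z=\bigcup_n\sigma_{z[n]}$ then learns the ward.

It remains to find $z$ on which $L$ fails. For $w\subseteq w'$, let $\nu(w,w')$ be the number of positions of $L(\sigma_w)$ whose codes are refuted by $\sigma_{w'}$. Say that $j$ is *dense above* $v$ if every extension of $v$ has extensions $w\subseteq w'$ with $\nu(w,w')\ge j$. Let $j\le k$ be the largest number that is dense above some $v$. As $j+1$ is not dense above $v$, we may extend $v$ so that $\nu(w,w')\le j$ whenever $v\subseteq w\subseteq w'$.

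The condition $\nu(w,w')\ge j$ is r.e. By repeated search, we obtain a recursive $z\supset v$ with infinitely many prefixes $w\supseteq v$ for which $\nu(w,w')=j$ for some $w'$ with $w\subseteq w'\subset z$. For such a pair, let $w''$ be the one-bit extension of $w'$ that leaves $z$. Then $\sigma_{w''}$ refutes every code of $p_z$, while $\sigma_{w'}$ refutes none. If $L(\sigma_w)$ contained a code of $p_z$, we would have $\nu(w,w'')>j$. So infinitely many lists contain no code of $p_z$, a contradiction. □

### 4.4. Deciding protection

Definition 4.2 refers to crowds of unbounded size. Population games allow us to decide it nonetheless.

**Theorem 4.8.** *Deciding whether a finite-state player, given by his tables, has a protector is EXPTIME-complete.*

**Proof.** For the upper bound, try every closed set $A$ containing the initial state. Such a set is secure iff no singleton is strong, so it suffices to compute the strong sets.

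For a family $\mathcal T$ of nonempty subsets of $A$, let $\Phi(\mathcal T)$ consist of the nonempty $T\subseteq A$ with the following property. From every crowd with entries in $T$, Spy can force a first silent round after which all entries lie in one member of $\mathcal T$. The operator $\Phi$ is monotone. By Lemma 4.6, the family of strong sets is contained in its image. Conversely, if $\mathcal T\subseteq\Phi(\mathcal T)$, then Spy can force silent rounds repeatedly, so all members of $\mathcal T$ are strong. The strong sets thus form the greatest fixed point of $\Phi$, which is reached in at most $2^{|S|}$ iterations.

To test whether $T\in\Phi(\mathcal T)$, form an automaton whose states are an initial state, a target, a sink, and the pairs $(s,b)$ with $s\in A$ and $b$ safe at $s$. Its letters act as follows:

- a start letter leads from the initial state to any $(s,b)$ with $s\in T$;
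- an echo observation $o$ leads from $(s,b)$ to any $(\delta(s,a,b),b')$, provided that $\operatorname{obs}(s,a,b)=o$;
- a pair $(o,T')$, with $o$ silent and $T'\in\mathcal T$, leads from $(s,b)$ to the target, provided that some $a$ has $\operatorname{obs}(s,a,b)=o$ and $\delta(s,a,b)\in T'$.

Where no transition has been specified, the letter leads to the sink. Controller makes Spy's choices, and his opponent chooses the initial crowd and Guard's moves. So Controller wins for every $N$ iff $T\in\Phi(\mathcal T)$. There are polynomially many states and at most exponentially many letters. By Theorem 2.4, each of the exponentially many tests takes exponential time.

For the lower bound, take a population game with states $Q$, alphabet $\Lambda$, initial state $s_0$ and target $s_*$. Define a player with labels $\Lambda\sqcup Q\sqcup\{\#\}$, states $Q\sqcup(Q\times\Lambda)\sqcup\{\bot\}$ and initial state $s_0$, as follows.

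- In $s\in Q$, a learner's label $a\in\Lambda$ leads to $(s,a)$.
- In $(s,a)$, the protector's label $b$ leads to $b$ if this is an $a$-successor of $s$, and to a fixed $a$-successor otherwise.
- In $s_*$, the learner's label $\#$ leads to $s_0$ with a silent remark.
- All remaining transitions lead to $\bot$.

All transitions other than the silent ones carry the same remark, which quotes only the learner.

From $N$ copies of $s_0$, the game $\Gamma(S)$ simulates the population game with $N$ tokens, using two rounds per move. A silent round is possible exactly when all entries are $s_*$, and it resets them to $s_0$.

If Controller wins for every $N$, then Spy wins from any number of copies of $s_0$. He also does so in $\Gamma(A)$ for every closed $A\ni s_0$, where Guard has no additional moves. So there is no protector. If Controller loses for some $N$, then from any crowd of size $N$ Guard can prevent a second silent round. So $S$ is secure and there is a protector. As EXPTIME is closed under complement, hardness follows from Theorem 2.4. □

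## 5. Conclusion

We have studied two ways of protecting a player. The first is to invert him. Its worst-case cost is the number of different sizes of his fibres, however large those sizes are. The second is to speak through him. For finite-state players this succeeds with a single conjecture whenever any form of protection is possible, and one can decide when that is. For arbitrary players, every protection number occurs and the existence of a protector is $\Sigma^0_5$-complete.

Our finite-state players quote whole messages, and their remarks say whom they quote. If a ward could repeat part of a message, the learner could hide information in rounds that look harmless, and the proof of Lemma 4.4 would no longer apply. Which protection numbers occur for such players, and can they be computed?

We have also placed no restriction on the protector, who stores an unbounded backlog of the learner's messages. One may ask which wards have a protector that is memory limited in the sense of [10], and how the criterion of Theorem 4.3 changes when several learners talk to the same ward.
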